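# When Does DropNode Correct Its Own Errors? Sharp Thresholds for Confidence-Aware Consistency Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency training lets a graph neural network learn from unlabeled nodes. The GRAND+ model averages its predictions over DropNode augmentations of a node, and turns the average into a pseudo-label if it passes a confidence threshold. However, the augmentations share neighbors, so their agreement may only repeat a mistake. In this work, we determine when it corrects one. We assume that node features are independent given the graph and the labels, and allow arbitrary feature distributions and classifiers. We show that 1) for a drop rate $\delta\ge 1/2$ and any threshold $\gamma>1-\delta$, a classifier with error $\beta$ makes confident errors with probability $O(\beta^2)$, and 2) for all $\delta$ and $\gamma$, the optimal exponent of $\beta$ is the reciprocal of an extremal quantile of weighted Bernoulli sums. For one-hot classifiers and finitely many node types, we then find the exact drop rate above which repeated consistency training is guaranteed to converge locally, and the convergence is quadratic. No drop rate suffices with two augmentations. Every $\delta>1/2$ suffices once each augmentation is left out of its own pseudo-label.

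## 1 Introduction

Large graphs usually come with few labels, and many graph neural networks (GNNs) compensate by training on their own predictions. GRAND [5] and its scalable successor GRAND+ [6] do so with random propagation. They drop each neighbor of a node with probability $\delta$, aggregate the remaining features, and classify the result. GRAND+ averages $M$ such predictions, discards the node if no class reaches confidence $\gamma$, and otherwise trains toward a sharpened average.

This design presumes that the pseudo-label is more reliable than the predictions it comes from. Feng et al. [6] support the presumption experimentally. Yet a single misleading neighbor survives in a $1-\delta$ fraction of all augmentations, and each augmentation votes on its own target. We therefore ask: *how much more reliable is a DropNode pseudo-label than one prediction, and when is the gain sufficient for the model to correct itself?*

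We answer this question with the following results:

- *Error squaring.* For $\delta\ge1/2$ and $\gamma>1-\delta$, the fully averaged prediction is confidently wrong with probability at most $\beta^2/(\gamma+\delta-1)^2$, where $\beta$ is the error of one prediction. The bound does not depend on the propagation weights, the neighborhood size or the number of classes.
- *The exact exponent.* For every $\delta$ and $\gamma$, the worst-case probability is $\beta^{\theta+o(1)}$, and we characterize $\theta$. The read-$k$ Chernoff bound [11] gives the exponent $\gamma/(1-\delta)$, which grows continuously with $\gamma$. The true exponent jumps. At $\delta=1/2$, it equals 1 for $\gamma\le1/2$ and 2 for $\gamma>1/2$.
- *The critical drop rate.* For one-hot classifiers and any number of augmentations, threshold and temperature, the sign of one explicit polynomial in $\delta$ decides whether consistency training always corrects small errors. We also give a sufficient condition for soft outputs.

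The study is theoretical, and we report no experiments.

## 2 Pseudo-Labels from Random Propagation

### 2.1 Problem

Consider a node $s$ with label $y\in\{1,\dots,C\}$. Let its row of the propagation matrix $\mathbf\Pi$, exact or sparsified, be supported on $v_1,\dots,v_k$. We write $\xi_i=\mathbf\Pi(s,v_i)\mathbf X_{v_i}$ for the weighted features and **assume that $\xi_1,\dots,\xi_k$ are independent**. They need not be identically distributed. This holds in contextual stochastic block models after conditioning on the graph and the labels.

Let $0<\delta<1$ and $p=1-\delta$. DropNode keeps a random set $S\subseteq[k]$, whose indicators $z_i$ are independent Bernoulli($p$) variables. We denote the law of $S$ by $\mu$ and call $\overline{\mathbf X}_S=\sum_{i\in S}\xi_i$ a *view* of $s$. A *classifier* $f$ is any measurable map from views to probability vectors on the classes. Define

$$g_S=1-f(\overline{\mathbf X}_S)_y,\qquad \bar g=\mathbb E_S\,g_S,\qquad \beta=\mathbb E\,\bar g,\qquad \alpha=\Pr(\bar g\ge\gamma).$$

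Here $\beta$ is the error of one view, and $\bar g$ is the mass that the fully averaged prediction puts on wrong classes. A wrong class can reach confidence $\gamma$ only if $\bar g\ge\gamma$, and for two classes these events coincide. We call $\alpha$ the *confident error*.

Our upper bounds on $\alpha$ use only that $g_S\in[0,1]$ depends on $(\xi_i)_{i\in S}$ alone. Conversely, every such family of functions of independent bits $b_i$ comes from a two-class problem. Take a $k$-clique with uniform propagation weights and $\mathbf X_{v_i}=(2b_i-1)\mathbf e_i$. A view then reveals both $S$ and $(b_i)_{i\in S}$.

### 2.2 Related Work

**Concentration of Subsampled Averages.** The closest result is the read-$k$ Chernoff bound of Gavinsky, Lovett, Saks and Srinivasan [11], which builds on Shearer's lemma [3]. For Boolean $g_S$ and $\gamma>\beta$, it gives

$$\alpha\le\exp\big(-D_{\rm KL}(\gamma\,\|\,\beta)/p\big)=\beta^{\gamma/p+o(1)}.\tag{1}$$

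It is tight for general set systems, but we show that it is not tight for DropNode. Hoeffding [12] treats U-statistics of identically distributed inputs, and Qian et al. [15] refine these bounds for voting ensembles. If $1/p$ is an integer and all masks have the same error rate, Hoeffding's decomposition into independent blocks already yields a quadratic bound. In our setting, both $p$ and the error rates of the individual masks are arbitrary.

**Theory of Self-Training.** Co-training [2] exploits a fixed split of the input into two conditionally independent views. Wei et al. [16] analyze consistency regularization under an expansion assumption, and Frei et al. [9] treat linear classifiers in mixture models. We study overlapping random views, and obtain a necessary and sufficient condition on the hyperparameters of the loss.

**Weighted Bernoulli Sums.** Maximizing the tail of a convex combination of Bernoulli variables is the subject of a conjecture of Csóka; see [7]. A related inequality at the mean was conjectured by Milojević and Sudakov [14] and proved in [1]. Theorem 2 reduces our nonlinear problem to this linear one.

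## 3 The Error-Squaring Analysis

In this section, we first recall the GRAND+ loss. We then bound the confident error and apply the bound to training.

### 3.1 The Confidence-Aware Loss

GRAND+ draws $M\ge2$ views $\overline{\mathbf X}^{(1)},\dots,\overline{\mathbf X}^{(M)}$ with independent masks. For a threshold $\gamma$ and a temperature $0<\tau\le1$, it forms

$$\overline{\mathbf Y}=\frac1M\sum_{m=1}^M f(\overline{\mathbf X}^{(m)}),\qquad I=\mathbb I\big(\max_c\overline{\mathbf Y}_c\ge\gamma\big),\qquad \widetilde{\mathbf Y}_c=\frac{\overline{\mathbf Y}_c^{1/\tau}}{\sum_{c'}\overline{\mathbf Y}_{c'}^{1/\tau}}.$$

To describe a population of nodes, we give a random unlabeled node a *type* $\omega$. The type determines $y$ and $k$, and the $\xi_i$ are independent given $\omega$. Under the assumption of Section 2.1, one may always take $\omega=s$. For the squared $L_2$ distance, the consistency loss and the risk of a classifier $h$ are

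$$\mathcal L(h;f)=\tfrac12\mathbb E\big[I\,\|h(\overline{\mathbf X}^{(1)})-\widetilde{\mathbf Y}\|^2\big],\qquad R(h)=\tfrac12\mathbb E\|h(\overline{\mathbf X}^{(1)})-\mathbf e_y\|^2.$$

We write $R_\omega(h)$ for the risk given $\omega$. For one-hot outputs, the risk is the probability of misclassifying a view.

We model training as rounds in which the pseudo-labels are held fixed. Given a class $\mathcal H$ and an initial $f_0\in\mathcal H$, for example one fitted on the labeled nodes, each round selects any $f_{n+1}\in\mathcal H$ with

$$\mathcal L(f_{n+1};f_n)\le\inf_{h\in\mathcal H}\mathcal L(h;f_n)+\varepsilon.\tag{2}$$

The tolerance $\varepsilon$ accounts for optimization and sampling error. Our benchmark is $R^*=\inf_{h\in\mathcal H}R(h)$.

### 3.2 Error Squaring

If the classifier errs exactly when one rare neighbor is present and retained, then $\bar g=p$ with probability $\beta/p$. So no threshold $\gamma\le p$ improves the order of the error. For $\delta\ge1/2$, every larger threshold squares it.

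**Theorem 1.** *If $\delta\ge1/2$ and $\gamma>p$, then*

$$\alpha\le\Big(\frac{\beta}{\gamma-p}\Big)^2.$$

*For $\delta=1/2$, this improves to $\alpha\le\beta^2/(2\gamma-1)^2$. The latter constant is optimal whenever $2\gamma-1=\binom{2n}{n}4^{-n}$ for some $n\ge1$.*

*Proof.* See Appendix A.1. ∎

The intuition comes from the biased Erdős–Ko–Rado theorem [4, 10]. A family of masks with measure greater than $p$ contains two disjoint masks, and disjoint views err independently. The family of erring masks depends on the features, so the proof needs a weighted count of its disjoint pairs.

### 3.3 The Exact Exponent

Let $\alpha^*(\beta)$ be the supremum of $\alpha$ over all $k$, all feature distributions and all classifiers with error at most $\beta$. Define

$$\Psi(t)=\sup_{k,\ a_i\ge0,\ \sum a_i=1}\Pr\Big(\sum_{i=1}^k a_iz_i>t\Big),\qquad t^*=\inf\{t\in[0,1]:\Psi(t)<\gamma\}.$$

The law of large numbers gives $\Psi(t)=1$ for $t<p$, and $\Psi(1)=0$. Hence $p\le t^*\le1$.

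**Theorem 2.** *For all $0<\delta<1$ and $0<\gamma\le1$,*

$$\theta:=\lim_{\beta\to0}\frac{\ln\alpha^*(\beta)}{\ln\beta}=\frac1{t^*}.$$

*More precisely, if $t\in[0,1]$ and $\Delta=\gamma-\Psi(t)>0$, then every instance with $\alpha>0$ satisfies*

$$\beta\ge\frac\Delta2\,\alpha^t\exp\Big(-\sqrt{6\ln(1/\alpha)/\Delta}\Big).\tag{3}$$

*Proof.* See Appendix A.2. ∎

A confident error carries $\ln(1/\alpha)$ nats of information, which the chain rule divides among the neighbors. Shearer's lemma controls the *mean* share that a random view retains, and this leads to (1). Our proof controls the *quantiles* of that share. The main obstacle is that the contribution of an individual neighbor can be negative.

**Corollary 1.** *The exponent takes the following values.*

1. *If $\gamma\le p$, then $\theta=1$.*
2. *If $\delta=1/2$ or $\delta\le1/3$, then $\theta=1/p$ for every $\gamma>p$.*
3. *If $\delta\ge1/2$ and $1-\delta<\gamma\le1-\delta^2$, then $\theta=2$.*
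4. *If $j\ge1$ is an integer, $p<1/(2j+1)$ and $1-\delta^j<\gamma\le1-\delta^{j+1}$, then $\theta=j+1$.*

*Proof.* See Appendix A.2. ∎

In case 2, a threshold barely above $1-\delta$ achieves the same exponent as requiring all views to agree.

### 3.4 The Critical Drop Rate

We now return to finite $M$. For $0\le j\le M$ and $0\le x\le1$, define

$$\phi_M(j)=\mathbb I\big(\max(j,M-j)\ge\gamma M\big)\,\frac{j^{1/\tau}-(M-j)^{1/\tau}}{j^{1/\tau}+(M-j)^{1/\tau}},\qquad \Lambda(x)=\mathbb E\,\phi_M\big(\mathrm{Bin}(M-1,x)\big).$$

With two classes and $j$ correct votes, $\phi_M(j)$ is the margin of the filtered pseudo-label in favor of the true class. Thus $\Lambda(\delta)$ is the expected margin for a view spoiled by one neighbor. That view votes wrongly, and each other view drops the neighbor with probability $\delta$. The next theorem shows that this simple situation is the worst one.

**Theorem 3.** *Consider classifiers with one-hot outputs.*

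1. *If $\Lambda(\delta)>0$, choose $0<\eta<\delta$ with $\lambda=\Lambda(\delta-\eta)>0$. For every population and every class $\mathcal H$, the rounds (2) satisfy*
$$R(f_{n+1})\le\frac1\lambda\Big(R^*+\varepsilon+\frac{2}{\eta^2}\,\mathbb E_\omega R_\omega(f_n)^2\Big).$$
2. *If $\Lambda(\delta)\le0$, there are populations with two equally likely types, and classes $\mathcal H=\{f_0,h^*\}$ of linear classifiers, for which $R(f_0)$ and $R(h^*)/R(f_0)$ are arbitrarily small but $f_0$ minimizes $\mathcal L(\cdot\,;f_0)$. The minimizer is unique if $\Lambda(\delta)<0$.*

*If the filter and pseudo-label for each view are computed from the other $M-1$ views only, both statements hold with $\Lambda$ replaced by $\Lambda^\circ(x)=\mathbb E\,\phi_{M-1}(\mathrm{Bin}(M-1,x))$. Moreover, $\Lambda^\circ(\delta)>0$ if and only if $\delta>1/2$.*

*Proof.* See Appendix A.3. ∎

To iterate the bound, we need the error not to concentrate on very rare types:

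$$\mathbb E_\omega R_\omega(h)^2\le\kappa\,R(h)^2\quad\text{for all }h\in\mathcal H.\tag{4}$$

**Corollary 2.** *In Theorem 3(1), assume (4), and put $K=2\kappa/(\lambda\eta^2)$ and $B=(R^*+\varepsilon)/\lambda$. If $R(f_0)\le1/(4K)$ and $B\le1/(8K)$, then for all $n\ge1$,*

$$R(f_n)\le B+8KB^2+2^{-2^n}.$$

*Proof.* See Appendix A.3. ∎

The required initial accuracy does not depend on the target accuracy. From that starting point, $O(\log\log(1/B))$ rounds on unlabeled nodes reach risk $O(R^*+\varepsilon)$.

**Soft Outputs.** For softmax networks and other probabilistic classifiers, we obtain the same recursion with an additional linear term. Its coefficient tends to zero as $M\to\infty$ and $\tau\to0$.

**Theorem 4.** *Let $\eta=\delta-\max(\gamma,1/2)>0$ and $\tau\le1/2$. For every class $\mathcal H$, the rounds (2) satisfy*

$$R(f_{n+1})\le R^*+\varepsilon+\Big(44e^{-\eta/\tau}+\frac{16}{\eta^2}e^{-M\eta^2/32}\Big)R(f_n)+\frac{128}{\eta^4}\,\mathbb E_\omega R_\omega(f_n)^2.$$

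*Proof.* See Appendix A.4. ∎

### 3.5 Model Analysis

**The Condition on Types.** If every type has probability at least $\pi_0$, then $R_\omega\le R/\pi_0$, so (4) holds with $\kappa=1/\pi_0$. For example, suppose that the law of a feature depends only on the class of its node. Nodes with the same label and the same multiset of (weight, neighbor label) pairs can then be merged into one type.

Some condition of this kind is unavoidable, since a classifier that is always wrong on a rare type receives no correct votes there. The example in Theorem 3(2) has $\kappa=2$, so its failure is caused by the hyperparameters.

**Scope.** The training results concern the rounds (2), and do not cover simultaneous gradient descent on the supervised and consistency losses. They measure risk on a random view, whereas GRAND+ performs inference on the mean view. Our converse concerns one-hot classifiers only, and the constants in Theorem 4 are not optimized.

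## 4 Parameter Analysis

**Confidence Threshold $\gamma$.** Table 1 compares Corollary 1 with the previous bound.

*Table 1: Exponent of $\beta$ in the confident error (larger is better).*

| $\delta$ | $\gamma$ | Bound (1) | Exact $\theta$ |
|---|---|---|---|
| 0.5 | 0.50 | 1 | 1 |
| 0.5 | 0.51 | 1.02 | 2 |
| 0.5 | 2/3 | 4/3 | 2 |
| 0.25 | 0.8 | 16/15 | 4/3 |
| 0.9 | 0.2 | 2 | 3 |

GRAND+ uses $\delta=1/2$ and $\gamma=2/C$. Among its seven datasets, only Pubmed ($C=3$) lies in the quadratic regime. Pubmed also shows the largest reported gain over GRAND, although a worst-case bound cannot establish the cause of that gain.

**Number of Views $M$.** Table 2 lists the drop rates allowed by Theorem 3.

*Table 2: Drop rates that guarantee self-correction for one-hot classifiers.*

| Setting | Margin | Condition |
|---|---|---|
| $M=2$, any $\gamma,\tau$ | $\delta-1$ | never satisfied |
| $M=3$, $\gamma\le2/3$, $\tau\to0$ | $2\delta^2-1$ | $\delta>1/\sqrt2$ |
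| $M\ge3$, $\gamma\le1/2$, $\tau=1$ | $2\delta(M-1)/M-1$ | $\delta>M/(2M-2)$ |
| $M=2$, own view left out | $2\delta-1$ | $\delta>1/2$ |

The default $M=2$ has no such worst-case guarantee, because a wrong view can at best be tied. This is compatible with good accuracy on particular datasets. The last row shows that letting each view label the other, in the manner of co-training, restores the guarantee with no additional forward passes, provided that $\delta>1/2$.

## 5 Conclusion

We characterize the optimal error exponent of DropNode pseudo-labels under independent features, and show that it jumps at $\gamma=1-\delta$. For one-hot classifiers, we also identify the exact drop rate above which consistency training corrects small errors. A closed form for the exponent outside the ranges of Corollary 1 depends on the linear extremal problem of [7]. It would also be useful to extend the analysis to weakly dependent features, and to test the leave-one-out loss empirically.

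## References

[1] A sharp bound for weighted Bernoulli sums at their means. arXiv:2612.17934, 2026.

[2] A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. *COLT*, 1998.

[3] F. Chung, R. Graham, P. Frankl and J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A* 43, 1986.

[4] P. Erdős, C. Ko and R. Rado. Intersection theorems for systems of finite sets. *Quart. J. Math.* 12, 1961.

[5] W. Feng et al. Graph random neural networks for semi-supervised learning on graphs. *NeurIPS*, 2020.

[6] W. Feng, Y. Dong, T. Huang, Z. Yin, X. Cheng, E. Kharlamov and J. Tang. GRAND+: Scalable graph random neural networks. *WWW*, 2022.

[7] R. Fokkink, L. Meester and C. Pelekis. Optimizing stakes in simultaneous bets. *ALEA* 20, 2023.

[8] P. Frankl. Improved bounds for Erdős' matching conjecture. *J. Combin. Theory Ser. A* 120, 2013.

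[9] S. Frei, D. Zou, Z. Chen and Q. Gu. Self-training converts weak learners to strong learners in mixture models. *AISTATS*, 2022.

[10] E. Friedgut. On the measure of intersecting families, uniqueness and stability. *Combinatorica* 28, 2008.

[11] D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms* 47, 2015.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.

[13] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.* 34, 2006.

[14] A. Milojević and B. Sudakov. On the probability a weighted Bernoulli sum exceeds its mean. arXiv:2606.30287, 2026.

[15] H. Qian, D. Ying, H. Lam and W. Yin. Subsampled ensemble can improve generalization tail exponentially. arXiv:2405.14741, 2024.

[16] C. Wei, K. Shen, Y. Chen and T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*, 2021.

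## A Appendix: Theorem Proofs

### A.1 Proof of Theorem 1

We begin with a lemma on disjoint masks. It uses the operator from the spectral proof of the biased Erdős–Ko–Rado theorem [10].

**Lemma 1.** *Let $p\le1/2$. Independently place each $i\in[k]$ in $S$ only, in $T$ only, or in neither, with probabilities $p$, $p$ and $1-2p$. If $u:2^{[k]}\to[0,1]$ has mean $\bar u$ under $\mu$, then*

$$\bar u(\bar u-p)\le\delta\,\mathbb E[u_Su_T]\le\bar u(\bar u+p).$$

*Proof.* The functions $\chi_J=\prod_{i\in J}\frac{z_i-p}{\sqrt{p\delta}}$ form an orthonormal basis of $L^2(\mu)$. By independence of the coordinates, $\mathbb E[\chi_J(S)\chi_{J'}(T)]$ equals $(-p/\delta)^{|J|}$ if $J=J'$, and zero otherwise. Since $p/\delta\le1$,

$$\big|\mathbb E[u_Su_T]-\bar u^2\big|\le\frac p\delta\operatorname{Var}(u)\le\frac p\delta(\bar u-\bar u^2).$$

Multiplying by $\delta$, and using $\delta+p=1$ and $\delta-p\le1$, gives both inequalities. ∎

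**General Bound.** Let $A=\{\bar g\ge\gamma\}$ and assume $\alpha>0$. We down-weight the masks that err too often. Put

$$x_S=\frac{\mathbb E_\xi\, g_S}{\sqrt\alpha},\qquad c_S=\frac1{\max(1,x_S)},\qquad w_S=c_Sx_S=\min(1,x_S).$$

Let $u_S=c_Sg_S$ and $m=\gamma-\mathbb E_S(1-c_S)$. On $A$, we have $\bar u\ge m$. For disjoint $S$ and $T$, independence gives $\mathbb E_\xi[u_Su_T]=\alpha w_Sw_T$.

Suppose that $m>p$. Apply the lower bound of Lemma 1 to $u$ on the event $A$, and the upper bound to $w$:

$$\alpha\,m(m-p)\le\delta\,\mathbb E_\xi\mathbb E_{S,T}[u_Su_T]=\alpha\delta\,\mathbb E[w_Sw_T]\le\alpha\,\bar w(\bar w+p).$$

Hence $m\le p+\bar w$, which also holds if $m\le p$. Since $2-1/x\le x$ for $x\ge1$, we have $w_S+1-c_S\le x_S$ for every $S$. Therefore

$$\gamma-p\le\mathbb E_S[w_S+1-c_S]\le\mathbb E_S\,x_S=\beta/\sqrt\alpha.$$

**The Case $\delta=1/2$.** Here $T$ is the complement of $S$. From $g_S+g_T-1\le g_Sg_T$, we get

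$$\mathbb E_\xi[g_S+g_T-1\mid A]\le\min(1,x_Sx_T)\le\sqrt{x_Sx_T}\le\frac{x_S+x_T}2.$$

Averaging over $S$ gives $2\gamma-1\le\beta/\sqrt\alpha$.

**Optimality.** Take $k=2n$ independent Bernoulli($a$) bits, and set $g_S=\mathbb I(|S|\ge n)\prod_{i\in S}b_i$. If all bits equal 1, then $\bar g=\mu(|S|\ge n)=\gamma$. Thus $\alpha\ge a^{2n}$, whereas $\beta=(2\gamma-1)a^n+O(a^{n+1})$. Let $a\to0$. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

If $\alpha=1$, then $\beta\ge\gamma$ and (3) holds. Otherwise, let $A=\{\bar g\ge\gamma\}$, $L=\ln(1/\alpha)$, $Q=\Pr(\cdot\mid A)$ and $\mathcal F_i=\sigma(\xi_1,\dots,\xi_i)$. Define

$$Z_i=\Pr(A\mid\mathcal F_i)/\alpha,\qquad \rho_i=Z_i/Z_{i-1},\qquad \ell_i=\ln\rho_i,$$

with $\rho_i=1$ when $Z_{i-1}=0$. Then $\mathbb E[\rho_i\mid\mathcal F_{i-1}]=1$, and $Q$ has density $\prod_i\rho_i$. Under $Q$, the $\ell_i$ are finite and sum to $L$. They are $Q$-integrable because each $Z_i\ln Z_i$ is bounded.

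**Lemma 2.** *For every $S$, we have $\mathbb E_Q\big[g_S\exp(-\sum_{i\in S}\ell_i)\big]\le\mathbb E_\xi\,g_S$.*

*Proof.* The left side is at most $\mathbb E[g_S\prod_{i\notin S}\rho_i]$. The product is a probability density. Under the measure it defines, each $\xi_i$ with $i\in S$ has its original law conditionally on $\mathcal F_{i-1}$. So $(\xi_i)_{i\in S}$ keeps its original product law, and the expectation equals $\mathbb E_\xi\,g_S$. ∎

**Lemma 3.** *Under $Q$, we can write $\ell_i=u_i+\zeta_i$, where $u_i\ge0$ and the $\zeta_i$ are martingale differences with $\sum_i\mathbb E_Q\zeta_i^2\le3L$.*

*Proof.* For $\rho\ge0$, we have $\rho\min(\ln\rho,1)\ge\rho-1$, where the left side is 0 at $\rho=0$. Hence

$$\nu_i:=\mathbb E_Q[\min(\ell_i,1)\mid\mathcal F_{i-1}]=\mathbb E[\rho_i\min(\ln\rho_i,1)\mid\mathcal F_{i-1}]\ge0.$$

Set $\zeta_i=\min(\ell_i,1)-\nu_i$ and $u_i=(\ell_i-1)_++\nu_i$.

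The function $x-1+e^{-x}$ is at least $x^2/2$ for $x\le0$, at least $x^2/3$ on $[0,1]$, and at least $1/e$ for $x\ge1$. Thus $\min(x,1)^2\le3(x-1+e^{-x})$ for all real $x$. Since $\mathbb E_Qe^{-\ell_i}\le1$,

$$\sum_i\mathbb E_Q\zeta_i^2\le\sum_i\mathbb E_Q\min(\ell_i,1)^2\le3\sum_i\mathbb E_Q\ell_i=3L.\qquad∎$$

**Upper Bound.** Draw $\xi\sim Q$ and $S\sim\mu$ independently. Then

$$\sum_{i\in S}\ell_i-tL=\sum_i(z_i-t)u_i+\sum_i(z_i-t)\zeta_i.$$

Given $\xi$, the $u_i$ are fixed nonnegative weights, so the first sum on the right is positive with probability at most $\Psi(t)$. Given $S$, the second sum has second moment at most $3L$. It therefore exceeds $\sqrt{6L/\Delta}$ with probability at most $\Delta/2$.

Consequently, the event $G=\{\sum_{i\in S}\ell_i\le tL+\sqrt{6L/\Delta}\}$ fails with probability at most $\gamma-\Delta/2$. As $\mathbb E_{Q\otimes\mu}\,g_S\ge\gamma$ and $g_S\le1$, we get $\mathbb E_{Q\otimes\mu}[g_S\mathbb I_G]\ge\Delta/2$. Averaging Lemma 2 over $S$ now proves (3).

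Taking logarithms in (3) gives $\liminf_{\beta\to0}\ln\alpha^*(\beta)/\ln\beta\ge1/t$ whenever $\Psi(t)<\gamma$. So the lower limit is at least $1/t^*$.

**Matching Construction.** Fix $0<t<t^*$, so that $\Psi(t)\ge\gamma$, and let $0<x<1$. Choose weights $a_i$ such that the family $\mathcal S=\{S:\sum_{i\in S}a_i>t\}$ has $\mu(\mathcal S)\ge\gamma-x$. Take independent bits $b_i\sim\mathrm{Bernoulli}(x^{a_i})$.

For $S\in\mathcal S$, set $g_S=\prod_{i\in S}b_i$. For $S\notin\mathcal S$, set $g_S=c$, where $c\in[0,1]$ satisfies $c(1-\mu(\mathcal S))=(\gamma-\mu(\mathcal S))_+$.

All bits equal 1 with probability $x$, and in that case $\bar g\ge\gamma$. The error of one view is at most $x^t+x\le2x^t$. Thus $\alpha^*(\beta)\ge(\beta/2)^{1/t}$. Letting $t\uparrow t^*$ completes the proof of Theorem 2. ∎

**Proof of Corollary 1.**

**1)** A single weight gives $\Psi(t)\ge p$ for all $t<1$. Hence $t^*=1$.

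**2)** Let the $B_i$ be independent Bernoulli($\delta$) variables, and let $a_i\ge0$ sum to 1. Then $\Pr(\sum_i a_iB_i\ge\delta)\ge\delta$. This holds by symmetry for $\delta=1/2$, and by [1] for $\delta\le1/3$. Taking $B_i=1-z_i$ gives $\Psi(p)\le p<\gamma$. Hence $t^*=p$.

**3)** Theorem 1 gives $\theta\ge2$. Two equal weights give $\Psi(t)\ge1-\delta^2$ for $t<1/2$, so $\theta\le2$.

**4)** Taking $j+1$ equal weights gives $\Psi(t)\ge1-\delta^{j+1}$ for $t<1/(j+1)$.

For the other direction, we use Frankl's theorem [8]. If $n\ge(2j+1)m-j$, then a family of $m$-subsets of $[n]$ without $j+1$ pairwise disjoint members has size at most $\binom nm-\binom{n-j}m$. For any weights, there are no $j+1$ pairwise disjoint sets of weight greater than $1/(j+1)$. Pad the weights with zeros to length $n$, take $m=\lfloor pn\rfloor$, and let $n\to\infty$. The intersection of a uniform $m$-set with $[k]$ converges in law to $\mu$, so $\Psi(1/(j+1))\le1-\delta^j<\gamma$. Hence $t^*=1/(j+1)$. ∎

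### A.3 Proofs of Theorem 3 and Corollary 2

The function $\phi_M$ is nondecreasing and nonconstant, and $\phi_M(M-j)=-\phi_M(j)$. Thus $\Lambda$ is nondecreasing, and

$$\Lambda(1/2)<\mathbb E\,\phi_M(\mathrm{Bin}(M,1/2))=0.$$

In particular, $\Lambda(\delta)>0$ implies $\delta>1/2$. We write $r=1/\tau\ge1$ and $\sigma_c=I\,\widetilde{\mathbf Y}_c$, and identify a one-hot output with its class.

**Lemma 4.** *If $j$ of the $M$ views vote for $y$, then $\sigma_y-\sigma_c\ge\phi_M(j)$ for every $c\ne y$.*

*Proof.* Let $n_c$ be the number of votes for $c$, so that $\sigma_y-\sigma_c=I\,(j^r-n_c^r)/\sum_{c'}n_{c'}^r$.

If $j>M/2$, then $I$ equals the indicator in $\phi_M(j)$. The numerator is at least $j^r-(M-j)^r>0$, and the denominator is at most $j^r+(M-j)^r$. This gives the claim.

If $j\le M/2$, then $\phi_M(j)\le0$, so we may assume that $I=1$ and $n_c>j$. No class has more than $M-j$ votes, so the indicator in $\phi_M(j)$ is also 1. Therefore

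$$\sigma_c-\sigma_y\le\frac{n_c^r-j^r}{n_c^r+j^r}\le-\phi_M(j).\qquad∎$$

**Statement 1.** The idea is that, outside an event of quadratically small probability, the pseudo-labels have bounded noise in the sense of [13]. For one-hot $h$, the loss $\mathcal L(h;f_n)$ differs by a constant independent of $h$ from

$$D(h)=\mathbb E\big[\sigma_y-\sigma_{h(\overline{\mathbf X}^{(1)})}\big].$$

The integrand lies in $[-1,1]$ and vanishes when $h$ is correct. Hence $D(h)\le R(h)$, and (2) gives $D(f_{n+1})\le R^*+\varepsilon$.

Define $\bar g$ from $f_n$, and let $A=\{\bar g\ge p+\eta\}$. Theorem 1, applied to each type, yields

$$\Pr(A)\le\eta^{-2}\,\mathbb E_\omega R_\omega(f_n)^2.$$

Now condition on $\omega$, $\xi$ and the first mask. The other views supply $\mathrm{Bin}(M-1,1-\bar g)$ correct votes. If $h$ is wrong on the first view, Lemma 4 and monotonicity show that the integrand has conditional mean at least $\Lambda(1-\bar g)$. This is at least $\lambda$ outside $A$, and at least $-1$ on $A$. Since $\lambda\le1$,

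$$D(h)\ge\lambda R(h)-2\Pr(A).$$

Taking $h=f_{n+1}$ proves the statement.

**Statement 2.** Let the type be a uniform label $y\in\{+1,-1\}$. Set $\xi_1=(y,b)$, and $\xi_i=(y,0)$ for $2\le i\le k$. Here $b\sim\mathrm{Bernoulli}(a)$ if $y=+1$, and $b=0$ otherwise. This population is realized by disjoint $k$-cliques, each with one label and uniform propagation weights.

On a view $(x_1,x_2)$, let $h^*$ predict $+1$ exactly when $x_1\ge0$. Let $f_0$ predict $+1$ exactly when $x_1\ge(k+1)x_2$. They differ only when $y=+1$, $b=1$ and neighbor 1 is retained. Hence

$$R(h^*)=\delta^k/2,\qquad R(f_0)=(\delta^k+ap)/2.$$

When they differ on the first view, $f_0$ votes wrongly on that view. It votes correctly on another view exactly when that view drops neighbor 1. Lemma 4 is an equality for two classes, so

$$\mathcal L(f_0;f_0)-\mathcal L(h^*;f_0)=\frac{ap}{2}\,\Lambda(\delta)\le0.$$

The inequality is strict if $\Lambda(\delta)<0$. It remains to choose $a$ small and then $k$ large.

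**Leaving Out the Own View.** The pseudo-label now uses $M-1$ votes, of which exactly $\mathrm{Bin}(M-1,1-\bar g)$ are correct. The function $\Lambda^\circ$ is strictly increasing and vanishes at $1/2$, so it is positive exactly when $\delta>1/2$. Both arguments above then apply with $\phi_{M-1}$ and $\Lambda^\circ$. ∎

**Proof of Corollary 2.** Put $x_n=KR(f_n)$ and $b=KB\le1/8$, so that $x_{n+1}\le b+x_n^2$. We claim that $x_n\le2b+\frac12 2^{-2^n}$. This holds for $n=0$. If it holds for $n$, then

$$x_{n+1}\le b+8b^2+\tfrac12 2^{-2^{n+1}}\le2b+\tfrac12 2^{-2^{n+1}}.$$

Dividing the first of these inequalities by $K\ge1$ gives the corollary. ∎

### A.4 Proof of Theorem 4

Write $R=R(f_n)$, $R_\omega=R_\omega(f_n)$ and $W=1-I\,\widetilde{\mathbf Y}_y\in[0,1]$. For classifiers $h$ and $h'$, evaluated on the first view, expanding the squares gives

$$R(h)-R(h')-\mathcal L(h;f_n)+\mathcal L(h';f_n)\le\mathbb E\big[(1-I)+I\langle h-h',\widetilde{\mathbf Y}-\mathbf e_y\rangle\big]\le2\,\mathbb EW.$$

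Thus $R(f_{n+1})\le R^*+\varepsilon+2\,\mathbb EW$.

To bound $\mathbb EW$, let $q_S=1-f_n(\overline{\mathbf X}_S)_y$, and let $\hat q$ be its average over the $M$ sampled masks. Both $q_S^2$ and $\hat q^2$ have conditional mean at most $2R_\omega$ given $\omega$. In this proof, set $g_S=(q_S-\eta/4)_+\le q_S^2/\eta$, with sample average $\hat g$ and full average $\bar g$. If $\hat q>p+3\eta/4$, then $\hat g>p+\eta/2$. So the following three cases are exhaustive.

**1)** Suppose that $\hat q\le p+3\eta/4$. Then $\overline{\mathbf Y}_y\ge\max(\gamma,1/2)+\eta/4$. Hence $I=1$ and $\hat q/(1-\hat q)\le\min(2\hat q,e^{-\eta})$. Since $1/\tau\ge2$ and $\eta<1/2$,

$$W\le\Big(\frac{\hat q}{1-\hat q}\Big)^{1/\tau}\le4\hat q^2e^{-\eta(1/\tau-2)}\le11\,\hat q^2e^{-\eta/\tau}.$$

This case contributes at most $22e^{-\eta/\tau}R$ to $\mathbb EW$.

**2)** Suppose that $\bar g\ge p+\eta/4$. We have $\mathbb E[\bar g\mid\omega]\le2R_\omega/\eta$. By Theorem 1, this case has probability at most $64\eta^{-4}\,\mathbb E_\omega R_\omega^2$.

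**3)** Suppose that $\bar g<p+\eta/4$ and that the event $F=\{\hat g>p+\eta/2\}$ occurs. Condition on $\omega$ and $\xi$, and let $g^{(1)},\dots,g^{(M)}$ be the sampled values. They are independent and identically distributed with mean $\bar g$, so

$$\Pr(F)\le\frac2\eta\,\mathbb E[\hat g\,\mathbb I_F]=\frac2\eta\,\mathbb E[g^{(1)}\mathbb I_F]\le\frac{2\bar g}{\eta}\Pr\Big(\sum_{m=2}^M(g^{(m)}-\bar g)>\frac{M\eta}4-1\Big).$$

The last probability is at most $2e^{-M\eta^2/32}$. This follows from Hoeffding's inequality [12] if $M\ge8/\eta$, and the bound exceeds 1 otherwise. After averaging over $\omega$ and $\xi$, this case contributes at most $8\eta^{-2}e^{-M\eta^2/32}R$.

Adding the three contributions and multiplying by 2 proves the theorem. ∎
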